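\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumerate}
\usepackage[margin=25mm]{geometry}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\interior}{int}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Sbar}{\overline{\mathcal{S}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\title{A one-inequality convergence proof for the\\ auto-conditioned proximal gradient method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a simpler proof of the convergence theorem of Yagishita and Ito for the auto-conditioned proximal gradient method in nonconvex optimization.
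The whole theorem follows from one inequality with a free test point.
Testing at the previous iterate gives the rate, with the original constant, and the convergence of the objective values.
Testing at a fixed vector shows that accumulation points are stationary, even in the Fr\'echet sense.
No subdifferential calculus is used.
The same approach improves the constants under weak smoothness and relaxes the hypotheses for stationarity of the Bregman variant.
\end{abstract}

\noindent{\small\textbf{\textit{Keywords---}} linesearch-free method; auto-conditioned stepsize; proximal gradient method; nonconvex optimization; Fr\'echet stationarity}

\section{Introduction}
We are concerned with minimizing $F=f+g$ on a Euclidean space, where $f$ is smooth, $g$ is lower semicontinuous, and neither need be convex.
The proximal gradient method for this problem ordinarily obtains its stepsize from a known curvature bound on $f$ or by backtracking.
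Linesearch-free rules, such as that of Malitsky and Mishchenko \cite{MM} for convex problems, instead read the curvature off the steps already taken.

Lan, Li, and Xu \cite{LLX} proposed using the largest curvature observed so far, and analyzed this rule for nonconvex $f$ on a compact convex set.
Yagishita and Ito \cite{YI} extended it to nonconvex $g$ with arbitrary domain, under the name auto-conditioned proximal gradient method (AC-PGM).
Their main result \cite[Theorem 2.1]{YI} consists of an explicit $\mathcal{O}(k^{-1/2})$ bound on the gradient mapping, the convergence of the objective values, and the stationarity of accumulation points.
They prove the bound by summing separate estimates for successful and unsuccessful iterations.
For the other two claims they start a second descent argument on the tail of the sequence, and then construct subgradients that tend to zero.

We know of no simpler proof in later work.
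Kanzow, Kr\"uger, and Lehmann \cite{KKL} reuse the two-case lemma of \cite{YI} for a projected subgradient method.
Giang-Tran, Shafiee, and Ho-Nguyen \cite{GSH} likewise classify and count iterations for Frank--Wolfe methods.
The Lyapunov analyses in \cite{YMYZ,LHZ} concern different stepsize rules and require $g$ to be convex.

In this paper, all three claims are read off a single inequality, \eqref{eq:key} below.
It compares the new objective value with the proximal gradient model at an arbitrary point, and its error term telescopes.
At the previous iterate, it shows that one nonnegative quantity decreases at every iteration.
In the limit, it shows that an accumulation point minimizes its own model, and stationarity follows from the definition.

The ingredients have precedents.
Telescoping the increments of the curvature estimate against a squared distance appears in \cite{LLX,YI}, and absorbing summable errors into a monotone sequence is classical (cf.\ \cite{RS}).
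The passage to the limit is adapted from the analysis of successive upper-bound minimization by Razaviyayn, Hong, and Luo \cite{RHL}, although our models need not be upper bounds or continuous.
Stationarity stronger than the limiting notion is known for other stepsize rules \cite{Pauwels,OW,KY}, and for the auto-conditioned rule when $g$ is an indicator function \cite{KKL}.
Our contribution is the short route to the full theorem.
No result of these papers is used in the proofs.

After fixing notation, we prove the theorem in Section \ref{sec:main} and compare the proof with the original one.
Subsections \ref{sec:weak} and \ref{sec:bregman}, which the main proof does not need, treat weak smoothness and Bregman distances.
Section \ref{sec:conclusion} contains closing remarks.

\subsection{Notation}
Throughout, $\EE$ is a finite-dimensional space with inner product $\ip{\cdot}{\cdot}$ and norm $\|\cdot\|$.
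We write $[k]=\{1,\ldots,k\}$ and $\dom\phi=\{x\mid\phi(x)<\infty\}$.
A maximum over the empty set is $0$.

\section{Auto-conditioned proximal gradient method}\label{sec:main}
The setting is that of \cite{YI}.
In the problem
\[
    \underset{x\in\EE}{\mbox{minimize}}\quad F(x):=f(x)+g(x),
\]
both $f,g:\EE\to(-\infty,\infty]$ are lower semicontinuous, $g$ is proper, $f$ is of class $C^1$ on an open set containing $\dom g$, and $F^*:=\inf F>-\infty$.

A point $x^*\in\dom g$ is \emph{Fr\'echet stationary}, written $0\in\widehat\partial F(x^*)$, if
\[
    \liminf_{y\to x^*}\frac{F(y)-F(x^*)}{\|y-x^*\|}\ge0.
\]
The limiting subdifferential $\partial F(x^*)$ contains $\widehat\partial F(x^*)$ by definition.
Such a point is therefore \emph{l-stationary} in the sense of \cite{YI}, that is, $0\in\partial F(x^*)$.

\begin{assumption}\label{as:prox}
The function $g+\frac{\gamma}{2}\|\cdot-x\|^2$ has a minimizer for each $\gamma>0$ and $x\in\EE$.
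\end{assumption}

\begin{assumption}\label{as:smooth}
For some $L>0$ and all $x,y\in\dom g$,
\[
    f(y)\le f(x)+\ip{\nabla f(x)}{y-x}+\frac L2\|y-x\|^2.
\]
\end{assumption}

For $x\in\dom g$ and $\gamma>0$, define the model
\begin{equation}\label{eq:model}
    Q_\gamma(y;x):=f(x)+\ip{\nabla f(x)}{y-x}+\frac\gamma2\|y-x\|^2+g(y).
\end{equation}
It is nondecreasing in $\gamma$ and satisfies $Q_\gamma(x;x)=F(x)$.
Its minimizers in $y$ are the proximal gradient steps from $x$ with stepsize $1/\gamma$.
They exist by Assumption \ref{as:prox} and lie in $\dom g$.

\begin{algorithm}[H]
\caption{AC-PGM \cite{YI}}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} $x^0\in\dom g$, $\alpha>1$, $L_0>0$.
\FOR{$k=1,2,\ldots$}
\STATE Set $\gamma_k=\max\{L_0,\ldots,L_{k-1}\}$, choose $x^k\in\argmin_{y\in\EE}Q_{\alpha\gamma_k}(y;x^{k-1})$, and set
\begin{equation}\label{eq:Lk}
    L_k=\frac{2\left(f(x^k)-f(x^{k-1})-\ip{\nabla f(x^{k-1})}{x^k-x^{k-1}}\right)}{\|x^k-x^{k-1}\|^2}.
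\end{equation}
\ENDFOR
\end{algorithmic}
\end{algorithm}

The method stops if $x^k=x^{k-1}$, and as in \cite{YI} we consider runs in which this never happens.
Put
\[
    d_k:=\|x^k-x^{k-1}\|,\qquad r_k:=\alpha\gamma_k\|x^k-x^{k-1}\|,\qquad
    \beta:=\frac{\alpha+1}{2},\qquad \Sbar:=\{k\ge1\mid L_k>\beta\gamma_k\}.
\]
Thus $r_k$ is the norm of the gradient mapping, denoted by $\|R_{\alpha\gamma_k}(x^{k-1})\|$ in \cite{YI}, and $\Sbar$ is the set of unsuccessful iterations.
The definitions of $L_k$ and $x^k$ say that
\begin{equation}\label{eq:step}
    F(x^k)+\frac{\alpha\gamma_k-L_k}{2}d_k^2=Q_{\alpha\gamma_k}(x^k;x^{k-1})\le Q_{\alpha\gamma_k}(y;x^{k-1})\qquad\text{for all }y\in\EE.
\end{equation}

The following is \cite[Theorem 2.1]{YI}, with the same hypotheses, the same bound in (i), and a stronger conclusion in (ii).

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:prox} and \ref{as:smooth}, let Algorithm \ref{alg} generate $\{x^k\}$ with $x^k\ne x^{k-1}$ for every $k\ge1$.
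Put
\[
    M:=\max\{L_0,L\},\qquad \Delta:=F(x^0)-F^*,\qquad D:=\max_{l\in\Sbar}d_l,\qquad C:=(M-L_0)D^2.
\]
\begin{enumerate}[(i)]
    \item The set $\Sbar$ is finite, so $C<\infty$, and for every $k\ge1$,
    \begin{equation}\label{eq:rate}
        \min_{l\in[k]}r_l\le\sqrt{\frac{2\alpha^2M(2\Delta+C)}{(\alpha-1)k}}.
    \end{equation}
    \item The values $F(x^k)$ have a finite limit, and every accumulation point of $\{x^k\}$ is Fr\'echet stationary, hence l-stationary.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $L_k\le L$ for $k\ge1$, the nondecreasing sequence $\{\gamma_k\}$ converges in $[L_0,M]$.
Hence $L_k/\gamma_k\le\gamma_{k+1}/\gamma_k\to1<\beta$, and $\Sbar$ is finite.
For every $k\ge1$,
\begin{equation}\label{eq:charge}
    (L_k-\beta\gamma_k)\,d_k^2\le(\gamma_{k+1}-\gamma_k)\,D^2,
\end{equation}
because the left side is positive only for $k\in\Sbar$, and then the inequality holds factor by factor.
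Adding half of \eqref{eq:charge} to \eqref{eq:step} and using $\gamma_k\le M$, we get
\begin{equation}\label{eq:key}
    \boxed{\,F(x^k)+\frac{\alpha-1}{4}\gamma_kd_k^2\le Q_{\alpha M}(y;x^{k-1})+\frac{D^2}{2}(\gamma_{k+1}-\gamma_k)\qquad\text{for all }y\in\EE.\,}
\end{equation}

(i) Let $V_k:=F(x^k)-F^*+\frac{D^2}{2}(M-\gamma_{k+1})\ge0$.
With $y=x^{k-1}$, \eqref{eq:key} gives
\begin{equation}\label{eq:descent}
    V_{k-1}-V_k\ge\frac{\alpha-1}{4}\gamma_kd_k^2\ge\frac{\alpha-1}{4\alpha^2M}\,r_k^2.
\end{equation}
One of the first $k$ decrements is at most $V_0/k=(2\Delta+C)/(2k)$, which is \eqref{eq:rate}.

(ii) The bounded monotone sequences $\{V_k\}$ and $\{\gamma_k\}$ converge, so $F(x^k)$ has a finite limit $\bar F$.
Let $x^{k-1}\to x^*$ along a subsequence.
Lower semicontinuity gives $F(x^*)\le\bar F$, so $x^*\in\dom g$ and $f$ is $C^1$ near $x^*$.
Fix $y\in\dom g$, drop the term in $d_k^2$ from \eqref{eq:key}, and pass to the limit along the subsequence:
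\begin{equation}\label{eq:limit}
    F(x^*)\le\bar F\le Q_{\alpha M}(y;x^*).
\end{equation}
As $f$ is differentiable at $x^*$, the right side is $F(y)+o(\|y-x^*\|)$ when $y\to x^*$ in $\dom g$.
Outside $\dom g$ we have $F=\infty$, so $x^*$ is Fr\'echet stationary.
\end{proof}

\begin{remark}
Taking $y=x^*$ in \eqref{eq:limit} also shows that $F(x^k)\to F(x^*)$.
Fr\'echet stationarity is a strictly stronger property than l-stationarity: for $f(x)=x^2$ and $g(x)=\min\{x,0\}$ on $\mathbb{R}$, the origin has only the latter.
\end{remark}

The proof in \cite{YI} starts from the case $y=x^{k-1}$ of \eqref{eq:step} and proceeds in six steps:
\begin{enumerate}[(a)]
    \item two descent estimates, according to whether $k\in\Sbar$, are summed in a lemma;
    \item $|\Sbar|$ is bounded through the geometric growth of $\gamma_k$;
    \item the error sum left by (a) is bounded by $C$;
    \item a separate descent inequality for large $k$ gives the convergence of $F(x^k)$ and $d_k\to0$;
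    \item an upper-limit argument, using $d_k\to0$, gives $g(x^k)\to g(x^*)$ along the subsequence;
    \item Fermat's rule and the subdifferential sum rule give $\xi^k\in\widehat\partial F(x^k)$, which are shown to tend to zero along the subsequence.
\end{enumerate}
For (i), the proof above uses the same underlying facts more economically.
Inequality \eqref{eq:charge} replaces (a) and (c), and the convergence of $\gamma_k$ replaces (b), since the theorem needs no count of $\Sbar$.
For (ii), the argument is different, and (d)--(f) disappear.
The convergence of $F(x^k)$ is already contained in \eqref{eq:descent}.
In the limit step, $x^k$ enters only through the number $F(x^k)$, and the model evaluates $g$ only at the fixed vector $y$.
We therefore need neither $d_k\to0$, nor the convergence of $g(x^k)$, nor any subgradient at an iterate.

\subsection{Adaptivity to weak smoothness}\label{sec:weak}
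A variant of \eqref{eq:charge} also shortens the analysis under weak smoothness in \cite[Lemma 2.2 and Theorem 2.3]{YI}.
Here $\beta$ and $\Sbar$ are not needed at all.
The hypothesis is \cite[Assumption 2.4]{YI}, with a sign misprint in the linear term corrected.

\begin{assumption}\label{as:weak}
For some $\nu\in(0,1)$, some $L_\nu>0$, and all $x,y\in\dom g$,
\[
    f(y)\le f(x)+\ip{\nabla f(x)}{y-x}+\frac{L_\nu}{1+\nu}\|y-x\|^{1+\nu}.
\]
\end{assumption}

\begin{theorem}\label{thm:weak}
Under Assumptions \ref{as:prox} and \ref{as:weak}, let Algorithm \ref{alg} generate $\{x^k\}$ with $x^k\ne x^{k-1}$ for every $k\ge1$.
With $\Delta=F(x^0)-F^*$, put
\[
    H:=\frac{2L_\nu}{1+\nu},\qquad \mu:=\frac{1+\nu}{1-\nu},\qquad
    B_k:=\frac{2}{(\alpha-1)k}\left(\Delta+\frac{H^{1+\mu}}{2\mu L_0^\mu}\right).
\]
Then, for every $k\ge1$,
\[
    \min_{l\in[k]}r_l\le\alpha\max\left\{\sqrt{L_0B_k},\ (HB_k^\nu)^{\frac1{1+\nu}}\right\}.
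\]
\end{theorem}

\begin{proof}
Assumption \ref{as:weak} gives $L_k\le Hd_k^{\nu-1}$.
If $L_k>\gamma_k$, then $\gamma_{k+1}=L_k$, so $d_k^2\le(H/t)^{1+\mu}$ for all $t\in[\gamma_k,\gamma_{k+1}]$.
Hence
\[
    (L_k-\gamma_k)\,d_k^2\le\int_{\gamma_k}^{\gamma_{k+1}}(H/t)^{1+\mu}\,dt,
\]
and this is trivially true if $L_k\le\gamma_k$.
Adding half of it to \eqref{eq:step} with $y=x^{k-1}$ yields
\[
    W_{k-1}-W_k\ge\frac{\alpha-1}{2}\gamma_kd_k^2,\qquad\text{where}\quad
    W_k:=F(x^k)-F^*+\frac{H^{1+\mu}}{2\mu\gamma_{k+1}^\mu}\ge0.
\]
Let $\varepsilon:=\min_{l\in[k]}\gamma_ld_l=\min_{l\in[k]}r_l/\alpha>0$.
Since $\gamma_ld_l^2\ge\varepsilon^2/\gamma_k$ for $l\in[k]$, summation gives $\varepsilon^2\le\gamma_kB_k$.
If $\gamma_k=L_0$, we are done.
Otherwise $\gamma_k=L_l$ for some $l\in[k-1]$, and $d_l\ge\varepsilon/\gamma_k$ gives $\gamma_k\le H(\gamma_k/\varepsilon)^{1-\nu}$.
Thus $\varepsilon^{2\nu}\le\gamma_k^\nu B_k^\nu\le H\varepsilon^{\nu-1}B_k^\nu$, that is, $\varepsilon^{1+\nu}\le HB_k^\nu$.
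\end{proof}

In this notation, \cite[Theorem 2.3]{YI} is the same bound with $B_k$ replaced by
\[
    \frac{4}{(\alpha-1)k}\left(\Delta+\frac{H^{1+\mu}}{2(1-\beta^{-\mu})L_0^\mu}\right),
\]
which exceeds $2B_k$ because $0<1-\beta^{-\mu}<1<\mu$.

\subsection{Extension to Bregman proximal gradient method}\label{sec:bregman}
Let $h:\EE\to(-\infty,\infty]$ be lower semicontinuous, strictly convex, and $C^1$ on $\CC:=\interior\dom h$.
For $x\in\CC$, write $D_h(y,x):=h(y)-h(x)-\ip{\nabla h(x)}{y-x}$, which is positive unless $y=x$.
The Bregman method of \cite{YI} is Algorithm \ref{alg} started in $\CC\cap\dom g$, with $2D_h(y,x)$ in place of $\|y-x\|^2$ in \eqref{eq:model} and $2D_h(x^k,x^{k-1})$ as the denominator in \eqref{eq:Lk}.
Accordingly, we now set $d_k^2:=2D_h(x^k,x^{k-1})$, and keep the definitions of $r_k$, $\Sbar$, $M$, $\Delta$, $D$, and $C$.

\begin{assumption}\label{as:bregman}
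For each $\gamma>0$ and $x\in\CC\cap\dom g$, the minimizers of $Q_\gamma(\cdot\,;x)$ form a nonempty subset of $\CC\cap\dom g$.
Moreover, for some $L>0$ and all $x,y\in\CC\cap\dom g$,
\[
    f(y)\le f(x)+\ip{\nabla f(x)}{y-x}+LD_h(y,x).
\]
\end{assumption}

\begin{theorem}\label{thm:bregman}
Under Assumption \ref{as:bregman}, let the Bregman method generate $\{x^k\}$ with $x^k\ne x^{k-1}$ for every $k\ge1$.
\begin{enumerate}[(i)]
    \item We have $C<\infty$. If $D_h(y,x)\ge\frac\sigma2\|y-x\|^2$ on $\CC\times\CC$ for some $\sigma>0$, then \eqref{eq:rate} holds with its right side divided by $\sqrt\sigma$.
    \item The values $F(x^k)$ have a finite limit, and every accumulation point of $\{x^k\}$ that lies in $\CC$ is Fr\'echet stationary.
\end{enumerate}
\end{theorem}

\begin{proof}
Relation \eqref{eq:step} again restates the definitions, and the model is still nondecreasing in $\gamma$ with $Q_\gamma(x;x)=F(x)$.
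So the proof of Theorem \ref{thm:main} is unchanged up to and including the first inequality of \eqref{eq:descent}.

(i) Replace the second inequality of \eqref{eq:descent} by the one obtained from $\gamma_kd_k^2\ge\sigma r_k^2/(\alpha^2M)$.

(ii) The convergence of $F(x^k)$ uses only the first inequality of \eqref{eq:descent}.
If $x^*\in\CC$, then $h$ is $C^1$ near $x^*$.
Hence $D_h(y,\cdot)$ is continuous at $x^*$ for $y\in\CC\cap\dom g$, which gives \eqref{eq:limit} for these $y$.
Since $\CC$ is a neighborhood of $x^*$ and $D_h(y,x^*)=o(\|y-x^*\|)$, we conclude as before.
\end{proof}

Part (i) is the bound of \cite[Theorem 2.4]{YI}, whose constant $C$ is half of the one defined here.
That theorem assumes strong convexity of $h$ throughout, and also $\CC=\EE$ for stationarity.
Part (ii) needs no strong convexity and asks only that the accumulation point belong to $\CC$.

\section{Concluding Remarks}\label{sec:conclusion}
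We have derived the convergence theorem for the AC-PGM by using inequality \eqref{eq:key} twice.
Any increase of the objective is paid for by an increase of the curvature estimate, and the constant $\Delta+C/2$ in the rate is the initial value of the resulting decreasing quantity.

As in \cite{YI}, the constant $C$ depends on the lengths of the unsuccessful steps, and the present proof does not remove this dependence.
We have not revisited the Kurdyka--\L ojasiewicz, conditional gradient, and Riemannian results of that paper.

\end{document}
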